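\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.2cm]{geometry}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{remark}[Thm]{Remark}
\newcommand{\BSR}{\operatorname{BSR}}
\newcommand{\sos}{\operatorname{sos}}
\newcommand{\ot}{\otimes}
\newcommand{\wed}{{\textstyle\bigwedge^2}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}

\begin{document}

\title{The Asymptotic Maximum SOS Rank of $m\times n$ Biquadratic Forms for Fixed $n\ge5$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The SOS rank of a biquadratic sum of squares is the least number of squares of bilinear forms that add up to it. Let $\BSR(m,n)$ be its maximum over forms in $m$ and $n$ variables. Chen proved $\BSR(5,4)\ge12$. Xu and Qi then showed that $\BSR(5,4)=13$ and that $\BSR(m,4)/m\to8/3$. We determine the corresponding limit for all larger $n$: for every fixed $n\ge5$, the ratio $\BSR(m,n)/m$ tends to $\sqrt{n(n+1)/2-2}$ as $m\to\infty$. In particular, $\BSR(m,5)=(\sqrt{13}+o(1))m$. The upper bound holds for all sums of squares, with an explicit error of order $n\log m$. The lower bound comes from forms with a unique positive semidefinite Gram matrix.
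\end{abstract}

\section{Introduction}

An $m\times n$ biquadratic form is a real polynomial
\[
P(\mathbf x,\mathbf y)=\sum_{i,k=1}^m\sum_{j,l=1}^n a_{ijkl}\,x_ix_ky_jy_l .
\]
If $P$ is a sum of squares (SOS) of bilinear forms, the least number of squares needed is its \emph{SOS rank} $\sos(P)$. The worst case is
\[
\BSR(m,n)=\max\{\sos(P): P\text{ is an SOS biquadratic form of size }m\times n\}.
\]
This number is symmetric in $m$ and $n$. It is the Pythagoras number of the Segre variety.

One approach to lower bounds encodes a sparse form by a bipartite graph and shows that its coefficient vectors must be orthogonal \cite{XCQ,QCX}. In this way Chen \cite{Chen} obtained $\BSR(5,4)\ge12$; see also \cite{QCX}. Another approach prescribes real zeros \cite{BSSV}. Both first force linear constraints on all summands, and then show that the constraints determine the Gram matrix.

The growth in $m$ is known for $n\le4$. We have $\BSR(m,2)=m+1$ \cite{BPSV}, and $\BSR(m,3)=2m$ for $m\ge2$ \cite{BDZ}. Xu and Qi \cite{XQ4} proved $\BSR(5,4)=13$ and $\BSR(m,4)=8m/3+O(\log\log m)$. They also proved $\BSR(5,5)=17$ \cite{XQ5}. For fixed $n\ge5$, the dimension count for extreme Gram matrices \cite{Pat} bounds the slope by $\sqrt{n(n+1)/2}$ \cite{BDZ}. For $n=5$, the construction of Qi and Yu \cite{QY} has slope $41/12$. These bounds leave the interval from $3.41$ to $3.88$, and they do not show that a limiting slope exists.

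In this paper we prove that, for every fixed $n\ge5$,
\[
\lim_{m\to\infty}\frac{\BSR(m,n)}{m}=\sqrt{\frac{n(n+1)}2-2}.
\]
Thus, if we keep the five variables in the first group of \cite{Chen} and let the second group grow, the maximum SOS rank has slope $\sqrt{13}=3.605\ldots$.

Each inequality needs a new ingredient. For the upper bound we follow Xu and Qi \cite{XQ4} in shrinking the support of a Gram matrix by optimal dual slacks. The mixed relations, and the functional that a slack attaches to a row, are also taken from their paper. We show that $a$ such rows yield at least $a^2-a$ independent constraints on products, which accounts for the term $-2$. For the lower bound we impose one zero per row, followed by constraints that link rows with coplanar zeros. These play the role of the identities between coefficient vectors in \cite{Chen}. We show that they remove all quadratic relations at the best possible asymptotic rate.

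Section~2 states the theorem. Section~3 proves the upper bound. Section~4 constructs the forms for the lower bound, and Section~5 verifies the inequality used in the construction. Section~6 contains concluding remarks.

\section{The Maximum SOS Rank in $m\times n$ Variables}

\begin{Def}
For $n\ge2$ put $N=n(n+1)/2$ and $\sigma=\sigma_n=\sqrt{N-2}$.
\end{Def}

\begin{Thm}\label{main}
\begin{enumerate}
\item[(a)] For $n\ge4$ and $m\ge1$, we have $\BSR(m,n)\le\sigma_nm+n(1+\lceil\log_2m\rceil)$.
\item[(b)] For fixed $n\ge5$ and $m\to\infty$, there are $m\times n$ SOS biquadratic forms with a unique positive semidefinite Gram matrix and with SOS rank at least $(\sigma_n-o(1))m$.
\end{enumerate}
Hence $\BSR(m,n)/m\to\sigma_n$ for every fixed $n\ge5$.
\end{Thm}

Let $A$ and $B$ be the spaces of linear forms in $\mathbf x$ and $\mathbf y$. Elements of $A$ are called \emph{rows}. For a subspace $K\subseteq A\ot B$, let $\Sigma(K)$ be the cone of sums of squares of elements of $K$. Multiplication defines the spaces of \emph{relations} and of \emph{linear syzygies}
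\begin{align*}
I(K)&=\ker(S^2K\to S^2A\ot S^2B)=S^2K\cap(\wed A\ot\wed B),\\
J(K)&=\ker(K\ot B\to A\ot S^2B)=\{\omega\in A\ot\wed B:\ \omega(y,\cdot)\in K\text{ for all }y\in B^*\}.
\end{align*}
A \emph{Gram matrix} of $P$ is a positive semidefinite element of $S^2(A\ot B)$ that multiplies to $P$. The least rank of a Gram matrix is $\sos(P)$. The trace of a Gram matrix is a linear function of $P$. So the Gram matrices of $P$ form a compact set, and the sums of at most $r$ squares form a closed set.

We view elements of a space $X\ot B$ as linear maps $B^*\to X$. For a space $U$ of such maps, $U(y)$ is the space of values at $y$, and $U(\Lambda)$ is the span of the values on a subspace $\Lambda$. For $\omega\in A\ot\wed B$ we write $\omega(y)=\omega(y,\cdot)$. The following standard fact underlies the restriction arguments of Flanders \cite{Fla} and Green \cite{Gre}.

\begin{Lem}\label{green}
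Let $U$ be a space of linear maps, and let $y$ maximize $\dim U(y)$. If $f\in U$ and $f(y)=0$, then all values of $f$ lie in $U(y)$.
\end{Lem}

\begin{proof}
Suppose $f(h)\notin U(y)$. For small $t\ne0$, the space $U(y+th)$ contains $f(h)$ and a perturbation of a basis of $U(y)$. This contradicts maximality.
\end{proof}

\section{Upper Bound: Short Decompositions}

A linear functional $\ell$ on $S^2A\ot S^2B$ is \emph{positive} if $\ell(f^2)\ge0$ for all $f\in A\ot B$. We write $K_\ell=\{f:\ell(f^2)=0\}$, and say that $\ell$ \emph{kills} $K$ if $K\subseteq K_\ell$. We also regard $\ell$ as a symmetric form $\ell(u,v)$ on $A$ with values in $(S^2B)^*$. A row $u$ is \emph{inactive} if $u\ot B\subseteq K_\ell$. The \emph{width} of $\ell$ is the codimension of the space of inactive rows.

On the quotient by the inactive rows, $\ell(u,v)(|\mathbf y|^2)$ is an inner product. The forms $\ell(u,v)(q)$, $q\in S^2B$, then define self-adjoint operators $\ell[q]$. We call $\ell$ \emph{cyclic} if the algebra generated by these operators has a cyclic vector.

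In the next three lemmas, $\cU$ is an open subset of $S^2A\ot S^2B$.

\begin{Lem}\label{slack}
Suppose $\cU$ meets $\Sigma(K)$, and let $\lambda$ be a linear functional on $I(K)$. There is a positive semidefinite form $S$ on $K$ that agrees with $\lambda$ on $I(K)$, and whose kernel $L$ has the following properties: $\cU$ meets $\Sigma(L)$, and every positive functional that kills $L$ kills $K$.
\end{Lem}

\begin{proof}
After adding small squares, we find $F\in\cU$ that has a Gram matrix with range $K$. Minimize a linear extension of $\lambda$ over the Gram matrices of $F$ supported on $K$. This semidefinite program is strictly feasible and its feasible set is compact. Duality gives a slack $S$ whose kernel contains the range of a minimizer, so $F\in\Sigma(L)$. A positive functional that kills $L$ vanishes at $F$, and therefore kills $K$.
\end{proof}

\begin{Lem}\label{cyclic}
Let $\ell$ be positive, and suppose $\cU$ meets $\Sigma(K_\ell)$. Then $\cU$ meets $\Sigma(K_{\ell_1})$ for some cyclic positive $\ell_1$ with the same inactive rows.
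\end{Lem}

\begin{proof}
Decompose a complement of the inactive rows orthogonally into subspaces $A_j$ that are irreducible under the operators $\ell[q]$. Then $\ell=\bigoplus\ell^{(j)}$, and $K_\ell$ splits accordingly.

The form $p_j(b)=\det\ell^{(j)}[b^2]$ on $B$ is nonzero; compare \cite[Lemma~4.3]{XQ4}. To see this, write $\ell^{(j)}(ff')=\langle Tf,Tf'\rangle$ and choose $b$ maximizing $\dim T(A_jb)$. Suppose $T(ub)=0$. For each $c\in B$, Lemma~\ref{green} gives $T(uc)=T(u'b)$ for some $u'$. Hence $|T(uc)|^2=\langle T(ub),T(u'c)\rangle=0$. So $u$ is inactive, and $u=0$.

Now act on the $\mathbf y$-variables of each summand by a general $g_j\in GL(B)$ near the identity. The kernel moves only slightly, so its cone still meets $\cU$. The summands stay irreducible. No nonzero form of positive degree on $B$ spans a $GL(B)$-invariant line, so the forms $p_j(g_jb)$ are pairwise nonproportional. The new summands are therefore pairwise nonisomorphic. A direct sum of pairwise nonisomorphic simple modules is cyclic.
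\end{proof}

\begin{Lem}\label{block}
Let $n\ge4$, let $\ell$ be positive, and suppose $\cU$ meets $\Sigma(K_\ell)$. There are $A_0\subseteq A$ and $K\supseteq A_0\ot B$ such that $\cU$ meets $\Sigma(K)$, the number $a=\dim A/A_0$ is at least the width of $\ell$, and
\[
\dim K/(A_0\ot B)\le\sigma a+n.
\]
\end{Lem}

\begin{proof}
\textbf{A descending chain.} Take $\ell_1$ from Lemma~\ref{cyclic}. Put $A^0=A$ and $K^1=K_{\ell_1}$, and let $A^1$ be the space of inactive rows. Put
\[
\Pi_1=\{\ell_1(u,\cdot):u\in A\}\subseteq(A\ot S^2B)^*.
\]
This space annihilates the product $K^1B$.

Suppose $K^{i-1}\supseteq A^{i-1}\ot B$ has been defined, and that $K^{i-1}/(A^{i-1}\ot B)$ has a nonzero relation. This relation lifts to $K^{i-1}$ on choosing a complement of $A^{i-1}$. So there is $\lambda\ne0$ on $I(K^{i-1})$ that factors through the symmetric square of the quotient. Lemma~\ref{slack} gives $S\ne0$, and we put $K^i=\ker S$.

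For $u\in A^{i-1}$ and $\sum f_k\ot b_k\in J(K^{i-1})$, the tensor $\sum f_k\cdot(ub_k)$ is a relation on which $\lambda$ vanishes. Hence $fb\mapsto S(f,ub)$ is a well-defined functional on $K^{i-1}B$. Extend it to $\pi_u\in(A\ot S^2B)^*$, linearly in $u$. It annihilates $K^iB$.

Since $\lambda$ also vanishes on $I(A^{i-1}\ot B)$, the restriction of $S$ to $A^{i-1}\ot B$ defines a positive functional $\ell_i$. Let $A^i\subseteq A^{i-1}$ be its space of inactive rows, so that $K^i\supseteq A^i\ot B$. Let $\Pi_i$ be spanned by $\Pi_{i-1}$ and the $\pi_u$ with $u$ in a complement of $A^i$ in $A^{i-1}$. On $A^{i-1}\ot S^2B$, the space $\Pi_{i-1}$ vanishes and $\pi_u$ equals $\ell_i(u,\cdot)$. Thus $\Pi_i/\Pi_{i-1}\cong A^{i-1}/A^i$.

The dimension of $K^i$ drops at each step, so the process stops. Call the final spaces $K$, $A_0$ and $\Pi$. Then $\bar K=K/(A_0\ot B)$ has no relations, $\dim\Pi=a$, and $\Pi$ annihilates $KB$. Moreover, $\cU$ meets $\Sigma(K)$, and every positive functional that kills $K$ kills $K^1$.

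\textbf{Independent constraints.} View a linear map $\psi:A/A_0\to\Pi$ as a bilinear form $\psi(u,v)=\psi(u)(v\ot\cdot)$ with values in $(S^2B)^*$. Its symmetrization is a functional on $S^2(A/A_0)\ot S^2B$ that annihilates all products of two elements of $\bar K$. These maps form a space of dimension $a^2$. We claim that the skew ones form a subspace of dimension at most $a$.

Let $\psi$ be skew with image in $\Pi_i$. Reduction modulo $\Pi_{i-1}$ gives a map $\phi:A\to A^{i-1}/A^i$ with
\[
\ell_i(\phi u,v)=\psi(u,v)=-\psi(v,u)\qquad(u\in A,\ v\in A^{i-1}).
\]
Since $\psi(v)$ annihilates $KB$, the positive functional $\ell_i(\phi\,\cdot,\phi\,\cdot)$ kills $K$. It therefore kills $K^1\supseteq A^1\ot B$, which forces $\phi(A^1)=0$. So for $v\in A^{i-1}$, the functional $\psi(v)$ vanishes on $A^1\ot S^2B$. By the description of the quotients $\Pi_k/\Pi_{k-1}$, it lies in $\Pi_1$. Thus
\[
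\ell_i(\phi u,v)=\ell_1(u,\chi v)
\]
for a linear map $\chi:A^{i-1}/A^i\to A/A^1$. Evaluation at $|\mathbf y|^2$ shows that $\chi$ is the adjoint of $\phi$. Evaluation at any $q$ then gives $\ell_i[q]\phi=\phi\,\ell_1[q]$. Hence $\phi$ is determined by its value on a cyclic vector, and the possible $\phi$ form a space of dimension at most $\dim A^{i-1}/A^i$. Summing over $i$ proves the claim.

\textbf{The count.} Put $r=\dim\bar K$. Since $\bar K$ has no relations,
\[
\binom{r+1}2\le N\binom{a+1}2-(a^2-a).
\]
So $r^2\le\sigma^2a^2+(N+2)a$, and $r\le\sigma a+(N+2)/(2\sigma)\le\sigma a+n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
We use induction on $m$, with $\BSR(0,n)=0$. Let $\cU$ be the open set of forms that are not sums of fewer than $\BSR(m,n)$ squares. Consider spaces $K\supseteq A_0\ot B$ such that $\cU$ meets $\Sigma(K)$, and put $a=\dim A/A_0$ and $r=\dim K/(A_0\ot B)$. An orthogonal change of summands leaves at most $r$ of them outside $A_0\ot B$. Hence
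\begin{equation}\label{split}
\BSR(m,n)\le r+\BSR(m-a,n).
\end{equation}
Start with $K=A\ot B$, $a=1$ and $r=n$. If at some stage $r\le\sigma a$, then \eqref{split} and induction finish the proof. So suppose $r>\sigma a$ and $a<m$.

Write $A=A_0\oplus A'$ and $K=(A_0\ot B)\oplus K'$ with $K'\subseteq A'\ot B$. As $n\sigma-N\ge1$ for $n\ge4$,
\[
\dim J(K')\ge nr-Na\ge a.
\]
The relations $\sum f_k\cdot(ub_k)$, with $\sum f_k\ot b_k\in J(K')$ and $u\in A_0$, span a copy of $J(K')\ot A_0$ in $I(K)$. It meets $I(A_0\ot B)$ trivially. Choose $\lambda$ to vanish on $I(A_0\ot B)$ and to be a pairing of maximal rank on $J(K')\ot A_0$. The slack of Lemma~\ref{slack} restricts to a positive functional $\ell$ on the rows $A_0$. Its inactive rows lie in the kernel of this pairing. So $\ell$ has width at least $\min(a,m-a)$.

Some form in $\cU$ is now $G+F_0$, where $G$ is a sum of at most $r$ squares and $F_0\in\Sigma(K_\ell)$. Apply Lemma~\ref{block} on the rows $A_0$ to the open set $\{F:G+F\in\cU\}$, and adjoin the summands of $G$ to the resulting space. This increases $a$ by some $a_1\ge\min(a,m-a)$, and increases $r$ by at most $\sigma a_1+n$.

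After at most $\lceil\log_2m\rceil$ such steps we have $a=m$ and $r\le\sigma m+n(1+\lceil\log_2m\rceil)$. Now apply \eqref{split}.
\end{proof}

\section{Lower Bound: Forms with Planar Constraints}

From now on, spaces are complexified unless they are called real. \emph{General} means belonging to a suitable nonempty Zariski open set. Auxiliary dimensions are taken sufficiently divisible.

\begin{Def}
Let $e_1,\dots,e_a$ be a basis of a row space $A$. A \emph{planar system} consists of nonzero points $\gamma_1,\dots,\gamma_a\in B^*$ and finitely many \emph{constraints} $z=\sum_re_r^*\ot z_r$, with $z_r\in B^*$. For each constraint there must be a three-dimensional space $\Lambda_z\subseteq B^*$ that contains $z_r$ and $\gamma_r$ whenever $z_r\ne0$. The \emph{planar space} $W\subseteq A\ot B$ is the common kernel of the constraints and all $e_r^*\ot\gamma_r$. The \emph{rate} is the number of constraints divided by $a$. The system is \emph{separated} if, for each $z$, the points $\gamma_r$ with $z_r\ne0$ are pairwise nonproportional.
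\end{Def}

A planar space of rate $\kappa$ has dimension at least $(n-1-\kappa)a$. We therefore aim at the rate
\[
\kappa_n=n-1-\sigma_n.
\]
Call a real space $W$ \emph{forced} if every Gram matrix of every form in $\Sigma(W)$ is supported on $W$.

\begin{Lem}\label{forced}
A real separated planar space is forced. It remains forced when intersected with the kernels of real covectors of rank one.
\end{Lem}

\begin{proof}
Suppose $W$ is forced and $R(z,z)=0$ for all $R\in I(W)$. Two Gram matrices of a form in $\Sigma(W)$ then agree at $(z,z)$, so $W\cap\ker z$ is forced. This applies to every $z$ of rank one, and in particular to the $e_r^*\ot\gamma_r$.

Once the $e_r^*\ot\gamma_r$ have been imposed, every relation has the form $R=\sum_{r<s}(e_r\wedge e_s)\ot R_{rs}$, where $R_{rs}\in\wed B$ has $\gamma_r$ and $\gamma_s$ in its kernel. If $z_r,z_s\ne0$, these are two independent vectors of the three-dimensional space $\Lambda_z$. So $R_{rs}$ vanishes on $\Lambda_z$, and $R(z,z)=0$ for every constraint $z$.
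\end{proof}

A \emph{pair} $(X,J)$ consists of a finite-dimensional space $X$ and a subspace $J\subseteq X\ot B$. We say that $W$ \emph{avoids} it if $(W\ot X)\cap(A\ot J)=0$ in $A\ot B\ot X$. For a planar space, this means that the equations
\begin{equation}\label{system}
\omega_r\in J,\qquad\omega_r(\gamma_r)=0,\qquad\sum_r\omega_r(z_r)=0\quad\text{for all constraints }z
\end{equation}
have only the zero solution.

Let $W'\subseteq A'\ot B$. Then $W$ avoids $(W',J(W'))$ exactly when multiplication $W\ot W'\to A\ot A'\ot S^2B$ is injective. This condition is symmetric in $W$ and $W'$, and we then call them \emph{unrelated}.

\begin{Lem}\label{separate}
Suppose a real planar space of rate $\kappa$ avoids finitely many pairs. For each $\epsilon>0$, some real separated planar space of rate at most $\kappa+\epsilon$ avoids them too.
\end{Lem}

\begin{proof}
Choose $b\in B$ and rescale the points so that all $b(\gamma_r)=1$. For each constraint choose $0\ne h_z\in\Lambda_z$ with $b(h_z)=0$. Consider the integer lattice with one basis vector $\mathbf e_z$ per constraint. For a lattice point $w$ and a real number $\delta$, define $g_w\in GL(B^*)$ by
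\[
g_w(y)=y+\delta\,b(y)\sum_zw_zh_z.
\]
The new rows are the $(r,w)$ with $w$ in a large box, and their points are $g_w\gamma_r$. The new constraints are
\[
\sum_re^*_{(r,\,w+r\mathbf e_z)}\ot g_wz_r,
\]
for all $z$ and all lattice points $w$. Terms outside the box and empty sums are omitted. The rate is at most $\kappa+\epsilon$ if the box is large. The points in the displayed constraint are $g_w(\gamma_r+\delta rh_z)\in g_w\Lambda_z$. They are pairwise nonproportional for small $\delta\ne0$.

At $\delta=0$, a solution $(\omega_{r,w})$ of the new system \eqref{system} gives $J$-valued Laurent polynomials $\omega_r=\sum_w\omega_{r,w}\xi^w$. They satisfy $\omega_r(\gamma_r)=0$ and $\sum_r\xi_z^{-r}\omega_r(z_r)=0$. These linear equations have only the zero solution at $\xi=(1,\dots,1)$, hence also at general $\xi$. So all $\omega_{r,w}$ vanish. Avoidance is an open condition, so it persists for small $\delta$.
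\end{proof}

The next definition describes pairs that can be avoided at rate close to $\kappa$. Put $J_\gamma=\{\omega\in J:\omega(\gamma)=0\}$.

\begin{Def}\label{light}
A pair $(X,J)$ is \emph{$\kappa$-light} if
\[
\dim U\le\kappa\dim V\quad\text{whenever}\quad U\subseteq J_\gamma,\quad\Lambda=\langle\gamma,y,y'\rangle,\quad U(\Lambda)\subseteq V\subseteq X,
\]
provided that
\begin{enumerate}
\item[(i)] the triple $(\gamma,y,y')$ is general;
\item[(ii)] $(y,y')$ is general, given $\gamma$ and $U$;
\item[(iii)] $\gamma$ is general in $\Lambda$, given $\Lambda$ and $V$.
\end{enumerate}
Here each condition excludes the zeros of one nonzero homogeneous polynomial. This polynomial depends only on the pair and the given data, and its degree is bounded in terms of the pair. A space $W$ is $\kappa$-light if $(W,J(W))$ is.
\end{Def}

In all our applications, (ii) and (iii) say that certain evaluation maps have maximal rank. The polynomials are then products of minors, so the degree bound holds. Subspaces of $\kappa$-light spaces are $\kappa$-light.

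We use the noncommutative rank theorem \cite{FR,IQS} in the following form.
\begin{quote}
(NC) Let $\mathcal L$ be a linear space of matrices, and let $c$ be the maximum of $\dim\mathbf U-\dim\mathcal L\mathbf U$ over subspaces $\mathbf U$ of the source. For all sufficiently divisible $d$, a general element of $\mathcal L\ot\operatorname{Mat}_d$ has kernel of dimension $cd$.
\end{quote}

Given $g_0,\dots,g_t\in B^*$ and an integer $T$, consider the grid of points
\[
g_0+\sum_{k=1}^ti_kg_k,\qquad1\le i_k\le T.
\]
Varying only $i_k$ and $i_l$ gives a \emph{grid plane} with $T^2$ points. A \emph{grid system} has $p$ rows at each point and $q$ constraints for each grid plane. Such a constraint is supported on the rows of its plane, where its entries $z_r\in\langle g_k,g_l\rangle$ are arbitrary. For fixed $t,T,p,q$, these systems are parametrized by an affine space defined over $\mathbb R$. So a general one can be chosen real.

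\begin{Lem}\label{grid}
Let $\kappa>0$ be rational, let $\epsilon>0$, and fix finitely many $\kappa$-light pairs. Take $t,T$ large, and then $p,q$ sufficiently divisible with rate $\kappa$. Then the space of a general real grid system contains a real planar space of rate at most $\kappa+\epsilon$ that avoids these pairs.
\end{Lem}

\begin{proof}
Fix one pair $(X,J)$, with degree bound $\Delta$, and fix general $g_0,\dots,g_t$. Suppose a subspace $U_\gamma\subseteq J_\gamma$ is given for each grid point. For each grid plane, with span $\Lambda$, let $V_\Lambda$ be the sum of the $U_\gamma(\Lambda)$ over its points. Choose a grid point $\gamma$ and indices $k\ne l$ uniformly at random, and put $(y,y')=(g_k,g_l)$.

Condition (i) always holds. A nonzero polynomial of degree at most $\Delta$ on $B^*$ vanishes at fewer than $M=\binom{\Delta+n}n$ of the $g_k$. So (ii) fails with probability at most $2M/(t-1)$. By the Schwartz--Zippel lemma, (iii) fails with probability at most $\Delta/T$. Hence, for any prescribed $\eta>0$ and large $t,T$,
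\begin{equation}\label{average}
\mathbb E\dim U_\gamma-\kappa\,\mathbb E\dim V_\Lambda\le\eta,
\end{equation}
uniformly in the family $(U_\gamma)$.

As the constraints vary, the last equations in \eqref{system} form a linear space $\mathcal L$ of maps $\bigoplus_\gamma J_\gamma^{\,p}\to\bigoplus_\Lambda X^q$. Given a subspace $\mathbf U$ of the source, let $U_\gamma$ be the sum of its $p$ projections to $J_\gamma$. Then $\dim\mathbf U\le p\sum\dim U_\gamma$ and $\mathcal L\mathbf U=\bigoplus V_\Lambda^q$. So \eqref{average} gives $c\le\eta a$ in (NC), where $a$ is the number of rows.

Tensoring with $\operatorname{Mat}_d$ just multiplies $p$ and $q$ by $d$. Thus, for a general system, the solutions of \eqref{system} have dimension at most $\eta a$. A suitable extra constraint $e_r^*\ot y$, with $y$ real, lowers this dimension. So at most $\eta a$ extra constraints per pair suffice. Finally, take $\eta$ small.
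\end{proof}

The following proposition is proved in Section~5.

\begin{Prop}\label{key}
Let $n\ge5$, and let $\kappa>\kappa_n$ be rational and sufficiently close to $\kappa_n$. Given $\epsilon>0$ and finitely many $\kappa$-light pairs, there is a real planar space of rate at most $\kappa+\epsilon$ that avoids them and is itself $\kappa$-light.
\end{Prop}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Fix $\kappa$ as in Proposition~\ref{key}, a number $\epsilon>0$, and an integer $h$. Repeated use of the proposition gives pairwise unrelated real planar spaces $W_1,\dots,W_h$. Apply Lemma~\ref{separate} to each in turn. They become separated, of rate at most $\kappa+2\epsilon$, and stay pairwise unrelated.

Let $a$ be any common multiple of their numbers of rows. Replace each $W_i$ by a direct sum of copies of itself, on $a$ rows $e_{i1},\dots,e_{ia}$. The space $W=\bigoplus W_i$, on $ha$ rows, is again separated and planar. Every relation on it has the form $R=\sum R_i$ with $R_i\in I(W_i)$.

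Choose a real basis $\beta_1,\dots,\beta_n$ of $B^*$. Let $W^\flat\subseteq W$ be cut out by the $na$ covectors
\[
\Big(\sum_{i=1}^he_{ir}^*\Big)\ot\beta_l\qquad(1\le r\le a,\ 1\le l\le n).
\]
By Lemma~\ref{forced}, $W^\flat$ is forced. If $R\in I(W^\flat)$, then $\sum_iR_i(e_{ir}^*\ot\beta_l,\cdot)=0$. The terms lie in different summands $W_i$, so each of them vanishes. This holds for all $r$ and $l$, so $R=0$.

Hence the sum of the squares of a basis of $W^\flat$ has a unique Gram matrix. Its SOS rank is
\[
\dim W^\flat\ge ha\,(n-1-\kappa-2\epsilon-n/h).
\]
Given $m$, take the largest admissible $a$ with $ha\le m$, and leave the remaining $O(1)$ rows unused. No SOS decomposition can involve these rows. Let $m\to\infty$, and then let $h\to\infty$, $\epsilon\to0$ and $\kappa\to\kappa_n$.
\end{proof}

\section{Light Planar Spaces for $n\ge5$}

We now prove Proposition~\ref{key}. For $n\ge6$ we exhibit two $\kappa$-light pairs such that every space avoiding them is $\kappa$-light. For $n=5$ we show that the space of a general grid system is $\kappa$-light. In both cases Lemma~\ref{grid} then gives the proposition.

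\subsection{General subspaces and evaluation}

Put $\varphi=(1+\sqrt5)/2$. We need the following theorem on Steiner bundles \cite{Hui}. Let $0<\lambda<\varphi$ be rational and let $d$ be sufficiently divisible. Then a general map $\cO^{(1+\lambda)d}\to\cO(1)^d$ on $\mathbb P^2$ is surjective, and its kernel is slope semistable.

\begin{Lem}\label{general}
Let $Q$ be a general subspace of $D\ot E$, where $d=\dim D$ is sufficiently divisible and $e=\dim E$.
\begin{enumerate}
\item[(a)] Suppose $\dim Q=wd$ and $w(e-w)\ge1$. Then $\dim(Q\cap(D_0\ot E))\le w\dim D_0$ for all $D_0\subseteq D$.
\item[(b)] Suppose $e=3$, $\dim Q=(1+\lambda)d$ and $0<\lambda<\varphi$. For each $Q_0\subseteq Q$ and general $\gamma\in E^*$, we have $\dim Q_0\le(1+\lambda)\dim Q_0(\gamma)$.
\item[(c)] Suppose also that $\lambda>1$ in (b). For each $Q_0\subseteq Q$ and general $b\in E$, we have $\dim(Q_0\cap(D\ot b))\le\frac{\lambda-1}{\lambda+1}\dim Q_0$.
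\end{enumerate}
\end{Lem}

\begin{proof}
(a) Let $0\le v<u\le1$. The spaces $Q$ that meet some $D_0\ot E$, with $\dim D_0=vd$, in dimension at least $uwd$ have codimension at least
\[
d^2\big(ewu(1-v)-w^2u(1-u)-v(1-v)\big)>d^2u(1-v)(ew-w^2-1)\ge0.
\]

(b) The kernel of $Q\ot\cO\to D\ot\cO(1)$ is semistable of slope $-1/\lambda$. The image of $Q_0\ot\cO$ has rank $\rho=\dim Q_0(\gamma)$ and degree at most $\rho$. So the kernel on $Q_0\ot\cO$ has degree at least $-\rho$, and hence rank at most $\lambda\rho$.

(c) On $\mathbb P(E)$, let $\mathcal T=(E\ot\cO)/\cO(-1)$. This bundle is stable of slope $1/2$. The kernel of $Q\ot\cO\to D\ot\mathcal T$ equals the kernel of $D\ot\cO(-1)\to((D\ot E)/Q)\ot\cO$. It has slope $-1/(\lambda-1)$, and it is semistable because $(\lambda-1)/(2-\lambda)<\varphi$. Let $\delta$ be the rank of the kernel on $Q_0\ot\cO$. Its degree is at least $-(\dim Q_0-\delta)/2$ and at most $-\delta/(\lambda-1)$. This gives the bound.
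\end{proof}

Suppose $X\subseteq A\ot B$ and $J\subseteq J(X)$, and take $\gamma,y,y',U,V$ as in Definition~\ref{light}. We keep the following notation:
\begin{gather*}
G=U(y,y')\subseteq A,\qquad\alpha=\dim G,\qquad Y=U(y),\qquad V^0=V\cap(A\ot\Lambda^\perp),\\
U_1=\{\omega\in U:\omega(y)=0\},\qquad U'=\{\omega\in U:\omega(y,y')=0\},\qquad Y_2=U'(y).
\end{gather*}
Thus $\dim U=\dim Y+\dim U_1=\alpha+\dim U'$ and $\dim Y=\alpha+\dim Y_2$.

\begin{Lem}\label{basic}
We have $U_1\subseteq J(Y)$ and $U'(\Lambda)\subseteq V^0\cap(G\ot B)$. Moreover,
\[
\dim V\ge3\alpha+\dim V^0\ge2\alpha+\dim Y.
\]
\end{Lem}

\begin{proof}
By (ii), $\dim U(y)$ and $\dim U(y,y')$ are maximal. Lemma~\ref{green} for $U$ at $y$ gives the first inclusion. Elements of $U'$ vanish on $\Lambda\times\Lambda$. So the same lemma, for $U(y)$ at $y'$ and for $U(y')$ at $y$, gives the second inclusion.

Let $V_\gamma$ and $V_{\gamma,y}$ be the subspaces of $V$ that vanish at the indicated points. They contain $U(y')$ and $U(y)$ respectively, so $V_\gamma(y)$ and $V_{\gamma,y}(y')$ contain $G$. By (iii) and Lemma~\ref{green} on $\Lambda$, we also have $V(\gamma)\supseteq V_\gamma(y)$. Hence $\dim V/V^0\ge3\alpha$. Finally, $Y_2\subseteq V^0$.
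\end{proof}

For a subspace $C\subseteq B$, consider the conditions
\begin{align}
\dim(X\cap(A_0\ot C))&\le w\dim A_0\quad\text{for all }A_0\subseteq A,\label{S}\\
\dim(J\cap(A_0\ot\wed C))&\le j\dim A_0\quad\text{for all }A_0\subseteq A.\label{J}
\end{align}

\begin{Lem}\label{restrict}
Let $X\subseteq A\ot B$ and $J\subseteq J(X)$. Let $k\ge2$ be an integer, $0<\kappa\le k$, and $w,j\ge0$. Suppose \eqref{S} and \eqref{J} hold for general $C$ of codimension $k+1$, and
\begin{equation}\label{count}
kw+j+\binom k2\le\kappa(w+k+1).
\end{equation}
Then $(X,J)$ is $\kappa$-light.
\end{Lem}

\begin{proof}
Put $y_1=y$ and $y_2=y'$, choose $y_3,\dots,y_k$ generally, and let $C=\langle\gamma,y_1,\dots,y_k\rangle^\perp$. Let $Y_i\subseteq Y$ and $U_i\subseteq U$ be the subspaces that vanish at $y_1,\dots,y_i$. For $2\le i\le k$, put $\alpha_i=\dim Y_{i-1}(y_i)$. Lemma~\ref{green} gives $Y_i\subseteq Y_{i-1}(y_i)\ot B$. Hence $\alpha=\alpha_2\ge\dots\ge\alpha_k$, and $\dim Y_k\le w\alpha_k$ by \eqref{S}.

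All values of $U_1$ lie in $Y$. By skew symmetry, $U_{i-1}(y_i)\subseteq Y_i$ for $i\ge2$, and all values of $U_k$ lie in $Y_k$. So $\dim U_k\le j\alpha_k$ by \eqref{J}, and
\[
\dim U\le k\dim Y_k+\sum_{i=2}^k(i-1)\alpha_i+j\alpha_k.
\]
Lemma~\ref{basic} gives $\dim V\ge\dim Y_k+\sum_{i=2}^k\alpha_i+2\alpha_2$. Put $c_i=\binom i2-\kappa(i+1)$. Summation by parts yields
\[
\dim U-\kappa\dim V\le\big((k-\kappa)w+j+c_k\big)\alpha_k+\sum_{i=2}^{k-1}c_i(\alpha_i-\alpha_{i+1}).
\]
The first coefficient is at most zero by \eqref{count}. In particular $c_k\le0$. Since $\binom i2/(i+1)$ increases with $i$, all $c_i\le0$.
\end{proof}

We next obtain \eqref{S} and \eqref{J} from avoidance. Let $C\subseteq B$ have dimension at least three. A pair that is $\kappa$-light over $C$ is also $\kappa$-light over $B$, by restriction of covectors. If $W$ avoids a pair, it avoids a general $GL(B)$-translate of it. So the two conclusions below hold for general $C$ as well.
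\begin{itemize}
\item Suppose $W$ avoids $(D,Q)$, where $Q\subseteq D\ot C$ has codimension $w\dim D$. Then $(W\cap(A_0\ot C))\ot D$ embeds in $A_0\ot((D\ot C)/Q)$. So \eqref{S} holds for $W$.
\item Suppose $W$ avoids $(D\ot C,P)$, where $P\subseteq D\ot\wed C$ has codimension $j\dim D$. Then
\begin{equation}\label{embed}
(J(W)\cap(A\ot\wed C))\ot D\longrightarrow A\ot((D\ot\wed C)/P)
\end{equation}
is injective. So \eqref{J} holds for $J(W)$.
\end{itemize}

\begin{Lem}\label{first}
Let $s\ge3$ and let $\kappa$ be rational. Suppose that $0<\kappa<\varphi$, or that $(\kappa-1)(s-1-\kappa)\ge1$. There is a $\kappa$-light pair whose avoidance by $W$ implies \eqref{S} for $W$, with $w=s-1-\kappa$ and general $C$ of dimension $s$.
\end{Lem}

\begin{proof}
We need a $\kappa$-light pair $(D,Q)$ with $Q\subseteq D\ot C$ and $\dim Q=(1+\kappa)\dim D$. In the first case, take $Q$ general in $D\ot E$, where $E\subseteq C$ has dimension three. Lemma~\ref{general}(b), applied to $Q_0=Q\cap(V\ot E)$, gives $\dim U\le\kappa\dim V$.

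In the second case, take $Q$ general in $D\ot C$. Let $C'\subseteq C$ be the annihilator of $\gamma$ and $y$. Then $Q\cap(D\ot C')$ is general of dimension $(\kappa-1)\dim D$. By Lemma~\ref{green}, the kernel of $U\to U(y)$ lies in $U(y)\ot C'$. By Lemma~\ref{general}(a), its dimension is at most $(\kappa-1)\dim U(y)$. So $\dim U\le\kappa\dim U(y)\le\kappa\dim V$.
\end{proof}

\subsection{The case $n\ge9$}

Put
\[
k=\lfloor\kappa_n\rfloor+1,\quad s=n-k-1,\quad s'=s-k-1,\quad e=\binom{s'}2,\quad j=\binom{s-1}2-s\kappa.
\]
We have $4/3<\kappa_n<\lfloor(n-5)/2\rfloor$. The first inequality follows from $(n-7/3)^2>N-2$. The second is immediate for $n=9$, and follows from $\sigma>n/\sqrt2$ for $n\ge10$. Thus $k\ge2$, $s'\ge3$ and $e\ge3$. Also $\kappa<k$ and $s-1-\kappa\ge3$, so Lemma~\ref{first} supplies the first pair.

Expanding both sides gives the identity
\[
e-2j-(k-\kappa)^2=N-2-(n-1-\kappa)^2.
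\]
At $\kappa=\kappa_n$ it shows that $(e-1)/2\le j\le e/2$. So $j(e-j)>1$ for $\kappa$ near $\kappa_n$.

Let $\dim C=s$, and take $P\subseteq D\ot\wed C$ general of codimension $j\dim D$. Apply Lemma~\ref{restrict} to $(D\ot C,P)$ over $C$. On a general subspace of dimension $s'$, condition \eqref{S} holds trivially with constant $s'$. Condition \eqref{J} holds with constant $e-j$, by Lemma~\ref{general}(a). Since
\[
ks'+e-j+\binom k2=s\kappa=\kappa(s'+k+1),
\]
this second pair is $\kappa$-light.

A space $W$ that avoids both pairs satisfies \eqref{S} and \eqref{J} with constants $s-1-\kappa$ and $j$. For these constants, \eqref{count} reads
\[
\binom{n-2}2-(n-1)\kappa\le\kappa(n-1-\kappa).
\]
This is the inequality $(n-1-\kappa)^2\le N-2$, which holds. So $W$ is $\kappa$-light.

\subsection{The case $n=8$}

Here $\kappa\approx1.169$. Put $\mu=(10-6\kappa)/(5-\kappa)\approx0.779$.

Let $\dim E=3$, and take $P\subseteq D'\ot\wed E$ general of dimension $3\mu\dim D'$. Parts (b) and (c) of Lemma~\ref{general} apply with $\lambda=3\mu-1$. For $P_0\subseteq P$ and general $y,y'\in E^*$, evaluation at $y$ gives
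\[
\dim P_0(E^*)\ge\dim P_0(y)+\dim P_0(y,y')\ge\Big(\frac2{1+\lambda}+\frac1{1+\lambda}\Big)\dim P_0=\frac{\dim P_0}\mu.
\]
Apply (NC) to the maps $P^d\to(D'\ot E)^{\mu d}$ whose blocks are evaluations at arbitrary points of $E^*$. The last inequality gives $c=0$. So a general subspace of $D\ot E$ of codimension $\mu\dim D$ avoids $(D'\ot E,P)$. Its syzygies therefore satisfy \eqref{J} with $j=3-3\mu$. By Lemma~\ref{general}(a), it also satisfies \eqref{S} with $w=3-\mu$.

Now let $\dim C=6$, and take $Q\subseteq D\ot C$ general of codimension $\mu\dim D$. Its intersection with $D\ot E$, for general three-dimensional $E\subseteq C$, is such a subspace. As $2w+j+1=10-5\mu=\kappa(6-\mu)$, Lemma~\ref{restrict} with $k=2$ shows that $Q$ is $\kappa$-light.

Let $W$ avoid $(Q,J(Q))$ and the pair of Lemma~\ref{first} with $s=5$. Translate $Q$ so that $C=\langle\gamma,y\rangle^\perp$. Then $J(Y)\ot D$ embeds in $Y\ot((D\ot C)/Q)$. By Lemma~\ref{basic}, $\dim U\le(1+\mu)\dim Y$. By \eqref{S}, $\dim Y=\alpha+\dim Y_2\le(5-\kappa)\alpha$. Since $\dim V\ge\dim Y+2\alpha$, we obtain
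\[
\dim U\le\frac{(1+\mu)(5-\kappa)}{7-\kappa}\dim V=\frac{15-7\kappa}{7-\kappa}\dim V\le\kappa\dim V.
\]
The last step is the inequality $(7-\kappa)^2\le34$.

\subsection{The cases $n=6$ and $n=7$}

We use the following constants.
\[
\begin{array}{c|c|c|c}
n&\kappa&c&j\\\hline
6&\approx0.641&3-4\kappa\approx0.436&c\\
7&\approx0.901&5-5\kappa\approx0.495&1+c
\end{array}
\]
In both cases $2-\varphi<c<1/2$. Let $\dim C=n-2$, fix $0\ne y_0\in C^*$, and let $E\subseteq y_0^\perp\subseteq C$ have dimension three. Take $Q\subseteq D\ot E$ general of codimension $c\dim D$, and put
\[
P=\{\omega\in D\ot\wed C:\omega(y_0)\in Q\}.
\]

\textbf{An estimate for $Q$.} Let $H\subseteq D$, and let $\gamma\in E^*$ be general for $H$. For $H_0\subseteq H$ put $q=\dim(Q\cap(H_0\ot\gamma^\perp))$. Lemma~\ref{general}(b) gives $q\le(2-c)\dim H$.

Put $K=(D\ot E)/Q$. The quotient map realizes $D$ as a general subspace of $K\ot E^*$. By Lemma~\ref{general}(c) with $1+\lambda=1/c$, the vectors $u\in H$ with $u\ot\gamma^\perp\subseteq Q$ form a space of dimension $\delta\le(1-2c)\dim H$. The map $H_0\ot\gamma^\perp\to K$ has rank at least $(\dim H_0-\delta)/2$. So $q\le\frac32\dim H_0+(\frac12-c)\dim H$. Since $0\le2-c-\kappa\le3/2$, a convex combination of the two bounds gives
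\begin{equation}\label{mix}
q\le(2-c-\kappa)\dim H_0+\kappa\dim H.
\end{equation}

\textbf{The pair $(D\ot C,P)$ is $\kappa$-light.} Work over $C$, and identify $\Lambda$ with $E^*$ by restriction. Put $H=V^0(y_0)$, and let $V'$ be the kernel of $V^0\to H$. By Lemma~\ref{basic}, the map $\omega\mapsto\omega(y_0)$ sends $U'$ into $Q\cap((G\cap H)\ot\gamma^\perp)$.

For $n=6$ this map is injective, since $C^*=\Lambda\oplus\langle y_0\rangle$. For $n=7$, write $C^*=\Lambda\oplus\langle y_0,y_1\rangle$. An element of the kernel is then determined by $\omega(y,y_1)$ and $\omega(y',y_1)$, which lie in $G\cap V'(y_1)$. So the kernel has dimension at most $(2-\kappa)\alpha+\kappa\dim V'$. In both cases, \eqref{mix} and the value of $c$ give
\[
\dim U\le3\kappa\alpha+\kappa(\dim H+\dim V')\le\kappa\dim V.
\]

\textbf{The space $W$ is $\kappa$-light.} Let $W$ avoid this pair and the pair of Lemma~\ref{first} with $s=n-3$. Translate so that $C=\langle\gamma,y\rangle^\perp$ and $y_0=y'|_C$. Evaluation at $y_0$ identifies $(D\ot\wed C)/P$ with $(D\ot y_0^\perp)/Q$, which has dimension $j\dim D$. As $U_1(y')\subseteq G\ot B$, the embedding \eqref{embed} gives $\dim U_1\le j\alpha$. Also $\dim Y_2\le(n-4-\kappa)\alpha$ by \eqref{S}. Since $\kappa<1$, Lemma~\ref{basic} gives
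\begin{align*}
\dim U-\kappa\dim V&\le\big(1+j-3\kappa+(1-\kappa)(n-4-\kappa)\big)\alpha\\
&=\big((n-1-\kappa)^2-(N-2)\big)\alpha\le0.
\end{align*}

\subsection{The case $n=5$}

Here $\kappa$ is slightly larger than $4-\sqrt{13}=0.3944\ldots$. We use representations of the quiver $\bullet\rightrightarrows\bullet\rightrightarrows\bullet$. Call such a representation \emph{good} if the dimension vector $(e,v,h)$ of every subrepresentation satisfies
\[
e\le\kappa v+(3\kappa-1)h.
\]
Conditions of this kind are preserved by direct sums. They are Zariski open, because Grassmannians are complete.

\textbf{Step 1. A general representation of dimension $\mathbf d=a(2-4\kappa,1-\kappa,1)$ is good.}
Call a real number $\tau$ \emph{admissible} for $(e_0,v_0,h_0)$ if all subrepresentations of a general representation of that dimension satisfy
\[
e\le\tau v+\tau'h,\qquad\text{where }\tau'=(e_0-\tau v_0)/h_0.
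\]
The admissible numbers form an interval.

Suppose $e_0<v_0<h_0<e_0+v_0$. Reflection at the sink gives $(e_0,v_0,2v_0-h_0)$, which pairs negatively with every simple root. By Kac's theorem \cite{Kac}, general representations of that dimension are indecomposable. Reflecting back, $\mathbf d_0=(e_0,v_0,h_0)$ is a Schur root. For a Schur root, Schofield's theorem \cite[Theorem~6.1]{Sch} gives $\langle\beta,\mathbf d_0\rangle\ge\langle\mathbf d_0,\beta\rangle$. Here $\beta$ is the dimension vector of any subrepresentation of a general representation, and the brackets denote the Euler form. This says $e\le h-(h_0-e_0)v/v_0$. So some negative $\tau$ is admissible.

Write
\[
\mathbf d=a(4-10\kappa)(3,4,8)+\mathbf d',\qquad\mathbf d'=a(26\kappa-10,\,39\kappa-15,\,80\kappa-31).
\]
The vector $\mathbf d'$ is a positive multiple of $(2,3,h')$ with $h'\approx4.35$. So the preceding paragraph applies to both $\mathbf d$ and $\mathbf d'$.

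Let $\mathsf K_i$ be the pencil that maps polynomials of degree less than $i-1$ to polynomials of degree less than $i$, by inclusion and by multiplication by the variable. By Kronecker's classification, a general pencil with larger target than source is a sum of blocks $\mathsf K_i$ with at most two consecutive indices. Subpencils of a sum of copies of $\mathsf K_i$ have dimension ratio at most $(i-1)/i$. Hence $2/3$ is admissible for $\mathbf d'$, and so is all of $[0,2/3]$.

Put $\tau_0=(13-32\kappa)/(4-8\kappa)\approx0.447$. For this value, $\tau_0'=(3-4\tau_0)/8>0$ is the same for $\mathbf d$, $\mathbf d'$ and $(3,4,8)$. Subrepresentations of a general representation of dimension $(3,4,8)$ have $e\le3v/4$ and $h\ge2v$. So $\tau_0$ is admissible for $(3,4,8)$, and by taking direct sums it is admissible for $\mathbf d$. Since $0<\kappa<\tau_0$, the number $\kappa$ is admissible for $\mathbf d$. The corresponding $\tau'$ is $2-4\kappa-\kappa(1-\kappa)$. This is at most $3\kappa-1$, because $(4-\kappa)^2\le13$.

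\textbf{Step 2. A model for a good representation.}
Fix $T\ge3$ and pairwise independent vectors $\theta_1,\dots,\theta_5\in\mathbb C^2$. Let $\Theta$ be a diagonal operator on $H=\mathbb C^a$ whose eigenvalues $1,\dots,T$ occur equally often. View $w\in H^2$ as a linear map $\mathbb C^2\to H$. For subspaces $F\subseteq H$ and $Z_1,\dots,Z_5\subseteq H^*$, put
\begin{equation}\label{model}
\cE=\{w\in F^2:\ Z_i\text{ annihilates }w(\theta_i)\text{ and }\Theta w(\theta_i),\ 1\le i\le5\}.
\end{equation}
The two projections and the maps $1,\Theta$ give a representation $\cE\rightrightarrows F\rightrightarrows H$. We claim that it is good for some choice with $\operatorname{codim}F=\sum\dim Z_i=\kappa a$.

Put $\nu=(3\kappa-1)a$. In a general representation of dimension $\mathbf d$, the second pencil has $\nu$ blocks $\mathsf K_2$ and $(1-2\kappa)a$ blocks $\mathsf K_3$. Realize each $\mathsf K_i$ by evaluating polynomials at $i$ distinct eigenvalues, using all eigenvalues equally often. This fixes $F\subseteq H$.

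For $Z\subseteq H^*$ put $M(Z)=Z|_F+(Z\Theta)|_F$. We show that a general subspace of $F^*$ of dimension $\nu$ equals $M(Z)$ for some $Z$ of dimension $\nu/2$. Start with a general $Z$ of this dimension, and put $M=M(Z)$. Restriction to the blocks $\mathsf K_2$ shows that $\dim M=\nu$. The kernel of the map $F^2\to H$, $(f,f')\mapsto f+\Theta f'$, consists of the pairs $(\Theta c,-c)$, where $c$ is a combination of the constants of the blocks $\mathsf K_3$. Such a pair lies in $(M^\perp)^2$ only if $Z$ annihilates $c$, $\Theta c$ and $\Theta^2c$. These are $3\nu/2\ge(1-2\kappa)a$ general conditions on $c$, so $c=0$.

Thus the map is injective on $(M'^\perp)^2$ for all $M'$ near $M$. The annihilator of its image is $\{\zeta:\zeta|_F,\ \zeta\Theta|_F\in M'\}$. This space varies continuously with $M'$, so it contains some $Z'$ near $Z$. Then $M'=M(Z')$, as required.

Now take a general $\cE\subseteq F^2$ of dimension $(2-4\kappa)a$. The resulting representation is good by Step~1. Its first pencil has $(13\kappa-5)a$ blocks $\mathsf K_3$ and $(4-10\kappa)a$ blocks $\mathsf K_4$. Let $M_i\subseteq F^*$ be the annihilator of $\cE(\theta_i)$. It is a general subspace of dimension $\nu$.

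For a single block $\mathsf K_l$, the annihilator of $\cE$ in $F^*\ot\mathbb C^2$ has dimension $l+1$. The lines $\cE(\theta)^\perp\ot\theta$ trace a rational normal curve in it. Consequently
\[
\cE^\perp=\bigoplus_{i=1}^4(M_i\ot\theta_i)\ \oplus\ (M''\ot\theta_5),
\]
where $M''$ is any complement in $M_5$ of the part $M_5^0$ that comes from the blocks $\mathsf K_3$. Write $M_i=M(Z_i)$ with $\dim Z_i=\nu/2$. The group $GL(F)$ acts on the choices of $\cE$, so the flag $M_5^0\subseteq M_5$ is general. We may therefore shrink $Z_5$ to dimension $(2-5\kappa)a$, so that $M(Z_5)$ is such a complement. Then \eqref{model} holds, and $\sum\dim Z_i=2\nu+(2-5\kappa)a=\kappa a$.

\textbf{Step 3. Grid systems.}
Given $W\subseteq A\ot B$ and a basis $\gamma,y,y',\eta,\eta'$ of $B^*$, put $\Lambda=\langle\gamma,y,y'\rangle$. Consider the representation
\begin{equation}\label{rep}
\{\omega\in J(W)_\gamma:\omega(y,y')=0\}\ \rightrightarrows\ W\cap(A\ot\Lambda^\perp)\ \rightrightarrows\ A.
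\end{equation}
The arrows are the evaluations at $y,y'$ and at $\eta,\eta'$. The subrepresentations do not depend on the choice of $\eta,\eta'$. By Lemma~\ref{basic}, $(U',\,V^0\cap(G\ot B),\,G)$ is one of them. If \eqref{rep} is good, then
\[
\dim U=\alpha+\dim U'\le\kappa(3\alpha+\dim V^0)\le\kappa\dim V.
\]
The existence of a violating subrepresentation is a closed condition on the grid system and the basis. So it suffices to find one grid system of rate $\kappa$, and one basis, for which \eqref{rep} is good. We do this for all $t\ge6$ and $T\ge3$.

Take the grid vectors and the basis general. Consider a grid line in direction $g_k$, with points $g+ig_k$ for $1\le i\le T$, and with span $L$. Then $B^*=L\oplus\Lambda$. Any five grid planes through this line have spans $L\oplus\langle\theta_i\rangle$, with $\theta_i\in\Lambda$ pairwise independent modulo $\gamma$. Apply Step~2 to these five vectors of $\Lambda/\langle\gamma\rangle\cong\mathbb C^2$.

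Give row $r$ the point $\gamma_r=g+\Theta_{rr}g_k$. Match the $\kappa a$ members $\zeta$ of bases of the $Z_i$ with the members $\xi$ of a basis of $F^\perp$. For $\zeta\in Z_i$, impose the constraint
\[
z_r=\xi_rg_k+\zeta_r\theta_i.
\]
Subtracting multiples of $\gamma_r$ from $z_r$ turns it into a grid constraint and does not change $W$.

We compute \eqref{rep} for this system. Evaluation at $g_k$ identifies the middle space with $F$. Evaluation at $g$ then becomes $-\Theta$. An element $\omega$ of the first space is determined by $w=(\omega(y,g_k),\omega(y',g_k))$. Evaluate the equation $\sum_r\omega_r(z_r)=0$ at $y$, $y'$, $g_k$ and $g$. This gives
\[
\xi(w_1)=\xi(w_2)=0,\qquad\zeta(w(\theta_i))=\zeta(\Theta w(\theta_i))=0.
\]
These are the equations \eqref{model}, so the representation is good.

Finally, take the direct sum of these systems over all grid lines and all ordered choices of five planes through the line. All points receive the same number of rows, and all planes receive the same number of constraints. So this sum, and any direct sum of copies of it, is a grid system of rate $\kappa$ for which \eqref{rep} is good. This completes the proof of Proposition~\ref{key}, and hence of Theorem~\ref{main}.\qed

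\section{Concluding Remarks}

\begin{remark}
Together with \cite{BPSV,BDZ,XQ4}, Theorem~\ref{main} determines the slope for every fixed $n\ge2$. The first values are as follows.
\[
\begin{array}{c|ccccccc}
n&2&3&4&5&6&7&8\\\hline
\lim_{m\to\infty}\BSR(m,n)/m&1&2&8/3&\sqrt{13}&\sqrt{19}&\sqrt{26}&\sqrt{34}
\end{array}
\]
The slope equals $\sqrt{n(n+1)/2-2}$ except when $n=4$. There the exterior square relations of \cite{XQ4} lower it from $\sqrt8$ to $8/3$.
\end{remark}

\begin{remark}
The forms in Theorem~\ref{main}(b) come from general choices, and we have not estimated the error $o(m)$. The theorem does not determine $\BSR(m,n)$ for any single new pair $(m,n)$. We do not know whether $\BSR(m,n)-\sigma_nm$ is bounded for fixed $n\ge5$.
\end{remark}

\end{document}
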